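# Global Hopf bifurcation analysis in a dual model of Internet congestion control with asymmetric S-shaped demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the whole Hopf branch of the fair dual congestion control model $\dot p(t)=kp(t)(f(p(t-\tau))-c)$. The demand $f$ is nonnegative and $C^1$ with $f'<0$. We assume that the sensitivity $p|f'(p)|$ is nondecreasing below the equilibrium price and nonincreasing above it. No symmetry is required. For every delay beyond the critical value we prove that there is exactly one slowly oscillating periodic orbit, that it is hyperbolic and stable, and that its amplitude grows strictly with the delay. For this equation, the result removes the oddness assumption from Nussbaum's uniqueness theorem and weakens Cao's monotone elasticity condition to convexity–concavity. Finally, an example shows that uniqueness can fail if only the secant slope of the feedback is assumed to decrease away from the equilibrium.

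## 1. Introduction

In the dual algorithms of Kelly, Maulloo and Tan [1], a link adjusts its price according to its load, and the sources respond through a demand function. A long communication delay makes this loop oscillate. Raina [2] analyzed the local bifurcation of several such algorithms. Ding, Zhu, Luo and Liu [3] took the delay as the parameter in the fair dual model, located the Hopf point $\tau_0$, and examined the direction and stability of the small periodic solutions by series expansions. In logarithmic prices the model reads $\dot x(t)=-g(x(t-\tau))$. For this equation Balázs and Röst [4] give the direction of a nondegenerate Hopf bifurcation in terms of the first three derivatives of $g$.

A local analysis does not tell whether the branch folds later, or whether other oscillations coexist with it. The demand $f=1/p$ leads to Wright's equation, for which global stability up to $\tau_0$ [5] and uniqueness of the slowly oscillating periodic orbit beyond $\tau_0$ [6] have computer-assisted proofs. For increasing $g$ with negative Schwarzian derivative and a one-sided bound, global stability is proved in [7] when $\tau g'(0)\le 37/24$.

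For classes of nonlinearities, uniqueness at all delays has been obtained by the phase plane method of Kaplan and Yorke [8]. Nussbaum [9] proved it for odd increasing $g$ which are concave on $(0,\infty)$ with $g(\xi)/\xi$ strictly decreasing there. López Nieto [10] describes the periodic orbits of odd equations through a planar period map. Cao [11] does not need oddness and allows a damping term, but requires the elasticity $\xi g'(\xi)/g(\xi)$ to be less than one and to decrease with $|\xi|$ on each half-line. Xie [12] treats large delays. A survey is given in [13].

Here we prove uniqueness, hyperbolic stability and monotone growth for all $\tau>\tau_0$, assuming only that $g$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$. For this class, the local conclusions of [3] on direction and stability become global, and no nondegeneracy condition is needed. The class contains those of Nussbaum and Cao. It does not contain Wright's nonlinearity, since it forces $g''(0)=0$ when $g$ is $C^2$.

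Three ideas are borrowed. Comparing an orbit with its dilations goes back to [8, 9, 11]. The invariant cone that we use is a form of the positivity of exterior products found by Mallet-Paret and Nussbaum [14]. Deriving uniqueness from the stability of all orbits is Xie's strategy [12]. The new step is Lemma 5, with the estimates behind it. It deals with the fact that an asymmetric solution may keep accelerating after it crosses the equilibrium.

Section 2 sets up the model and the local bifurcation. Section 3 describes the shape of periodic solutions, and Section 4 proves the main result, Theorem 2. Examples and conclusions follow in Sections 5 and 6.

## 2. Hopf bifurcation analysis

We consider positive solutions of

$$\dot p(t)=kp(t)\big(f(p(t-\tau))-c\big),\tag{1}$$

where $k,c,\tau>0$, $f\in C^1(0,\infty)$, $f\ge0$, $f'<0$ and $f(p^*)=c$. With $x=\log(p/p^*)$ this becomes

$$x'(t)=-g(x(t-\tau)),\qquad g(\xi)=k\big(c-f(p^*e^\xi)\big).\tag{2}$$

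Thus $g(0)=0$, $g\le kc$, and $g'(\xi)=kp|f'(p)|>0$ at $p=p^*e^\xi$. The equilibrium is asymptotically stable for $\tau<\tau_0$ and unstable for $\tau>\tau_0$ [3, 17], where

$$\tau_0=\frac{\pi}{2g'(0)}=\frac{\pi}{2kp^*|f'(p^*)|}.$$

Our hypothesis is the following.

**(S)** The function $p|f'(p)|$ is nondecreasing on $(0,p^*]$ and nonincreasing on $[p^*,\infty)$. Equivalently, $g$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$.

A nonconstant periodic solution of (2) is a *slowly oscillating periodic solution* (SOPS) if its zeros are more than $\tau$ apart. We use the same name for the corresponding solution of (1). Two known facts will be needed. They hold for every $C^1$ function $g$ that is bounded on one side and has $g(0)=0$, $g'>0$.

**(F1)** A SOPS has exactly one maximum and one minimum per minimal period, and is monotone between them [15, Theorem 7.1].

**(F2)** If a solution has no zero on some closed interval of length $\tau$, then it converges either to $0$ or to the orbit of a SOPS [16]. For $\tau>\tau_0$ it does not converge to $0$ [8].

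Small periodic solutions come from a standard Lyapunov–Schmidt reduction. We give it in a Lipschitz form that is also needed in Section 5.

**Lemma 1.** There are $\delta,C>0$ such that, to every $q:\mathbb R\to\mathbb R$ with $q(0)=0$ and $\operatorname{Lip}q\le\delta$, one can assign numbers $\omega,\theta$ and a $2\pi$-periodic function $X$ with first harmonic $\cos s$ satisfying

$$\omega X'(s+\theta)+X(s)+q(X(s))=0,\tag{3}$$

$$\|X-\cos\|_{C^1}+|\omega-1|+|\theta-\pi/2|\le C\operatorname{Lip}q .$$

The triples assigned to $q$ and $\tilde q$ differ in $L^2\times\mathbb R^2$ by at most $C\sup_{[-2,2]}|q-\tilde q|$.

*Proof.* Let $h=\sum h_ne^{ins}$ be real with $\|h\|=(\sum|h_n|^2)^{1/2}\le1/8$. Define $\omega\ge3/4$ and $\theta\in(0,\pi)$ by $i\omega e^{i\theta}=-1-2h_1$, and put

$$X[h]=\cos s-\sum_{|n|\ne1}\frac{h_n}{A_n}e^{ins},\qquad A_n=1+in\omega e^{in\theta}.$$

Then $X=X[h]$ solves $\omega X'(s+\theta)+X+h=0$. We have $A_0=1$ and $|A_n|\ge|n|/4$ for $|n|\ge2$, so $\|X[h]-\cos\|_\infty\le C\|h\|$. The derivatives of $1/A_n$ in $\omega$ and $\theta$ are bounded uniformly in $n$, so $h\mapsto X[h]$ is Lipschitz in $L^2$.

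For small $\delta$, the map $h\mapsto q(X[h])$ therefore sends the ball into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $\|h\|\le C\operatorname{Lip}q$ and $|X|\le2$. The bound on $X'$ follows from (3), and the dependence on $q$ from the contraction principle. ∎

Rescale time so that $g'(0)=1$. For $a>0$ take

$$q(\xi)=g(a\xi)/a-\xi\quad(|\xi|\le2),\tag{4}$$

extended by constants. If $\operatorname{Lip}q\le\delta$ and $\delta$ is small enough, then $x(t)=aX(\omega t)$ is a SOPS for the delay $\theta/\omega$. Since $\operatorname{Lip}q\to0$ as $a\to0$, we recover the classical local statement.

**Theorem 1.** Equation (2) has SOPS of arbitrarily small amplitude, at delays tending to $\tau_0$.

## 3. Shape of the delay induced periodic solutions

In this section and the next we assume (S). We rescale time so that the delay is $1$, and write $g$ for $\tau g$.

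Let $x$ be any SOPS, with minimal period $T$. By (F1) we may assume that $x>0$ on $(0,z)$ and $x<0$ on $(z,T)$. Put

$$L=z-1,\qquad L'=T-z-1,\qquad u(t)=g(x(t)),\qquad b(t)=g'(x(t)).$$

Then $L,L'>0$. The equation gives $x'>0$ on $(-L',1)$ and $x'<0$ on $(1,z+1)$. Write

$$M=x(1),\qquad N=-x(z+1)=-x(-L'),\qquad U=u(1).$$

Integration yields

$$x(1+r)=M-\int_0^ru,\qquad M=\int_0^Lu,\qquad N=\int_L^zu .\tag{5}$$

Since $x''(t)=-b(t-1)x'(t-1)$, we also have

$$x''>0\ \text{ on }[-L',1-L'),\qquad x''<0\ \text{ on }(1-L',2).\tag{6}$$

Concavity of $g$ on $[0,\infty)$ gives

$$b\le u/x,\qquad u\ge Ux/M\qquad\text{on }(0,z).\tag{7}$$

The function $-x(z+t)$ is a SOPS for the nonlinearity $-g(-\xi)$, which again satisfies (S). This *reflection* exchanges $(L,M)$ with $(L',N)$. The lemmas below do not use the bound $g\le kc$, so they apply to both half-waves.

**Lemma 2.** We have $L+L'>1$. If $L<1$ and $L'<1$, then $x'(L)\le x'(0)$.

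*Proof.* If $L<1$, then (5) and the monotonicity of $u$ on $[0,1]$ give

$$N\ge-x(2)=\int_L^1u\ge(1-L)u(L)>\frac{1-L}{L}M.\tag{8}$$

Hence $L>M/(M+N)$, which is also true if $L\ge1$. By reflection $L'>N/(M+N)$, and the first claim follows.

Now let $L,L'<1$ and suppose that $x'(L)>x'(0)$. By (6), $x'\ge x'(0)$ on $[0,L]$, so $M\ge Lx'(0)$. Also $x'\le x'(0)$ on $[L-1,0]\subset[-L',0]$. With (8) this gives

$$-x(L-1)\le(1-L)x'(0)\le\frac{1-L}{L}M<-x(2).$$

Since $2<T-1<z+1$, we get $x(-1)=x(T-1)<x(2)<x(L-1)$. Applying $-g$ gives $x'(0)>x'(L)$, a contradiction. ∎

Put $\ell=\max(1-L',0)$, so that $\ell<\min(L,1)$. On $(0,\ell)$ the solution is still accelerating. By (6) and (S), both $x$ and $u$ are concave on $[\ell,\min(2,z)]$.

If $\ell>0$, the reflected statement shows that $-u(z+\cdot)$ is concave on $[L',1]$. As $x'(r)=-u(z+L'+r)$, it follows that

$$x'\text{ is positive, increasing and concave on }[0,\ell].\tag{9}$$

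**Lemma 3.**

(i) $x'^2-xx''>0$ on $[0,1]$.

(ii) $u(r)\ge Ur^2$ on $[0,1]$.

(iii) If $L<1$, then $ru'(r)\le u(r)$ on $[L,1]$.

(iv) Let $0<s<1<t<z$ with $t\le2$ and $x(s)=x(t)$. Then $u(r)\ge U\,\dfrac{r-s}{t-s}$ on $[s,1]$.

*Proof.* (i) On $(\ell,1]$ we have $x>0>x''$. On $[0,\ell]$ the function $x''$ is nonincreasing, so $x(r)x''(r)\le\int_0^rx'x''\le x'(r)^2/2$.

(ii) By (6) and (9), $x'(r)/r$ is nonincreasing on $(0,1]$. Hence $x(r)=r\int_0^1x'(rv)\,dv\ge r^2M$. Now use (7).

(iii) By (7) it suffices to show $rx'(r)\le x(r)$. If $\ell=0$, this follows from concavity. Otherwise Lemma 2 gives $x'(r)\le x'(L)\le x'(0)$. By (6), $x'(r)$ is then the minimum of $x'$ on $[0,r]$.

(iv) By (7) it suffices to show $x\ge\lambda$ on $[s,1]$, where $\lambda(r)=M(r-s)/(t-s)$. This holds at both endpoints, and $x$ is concave on $[\ell,1]$. So we need only treat $s<\ell$ and $r\in[s,\ell]$.

Put $A=1-s$, $B=t-1\le1$, $\xi=x(s)$ and $V=\xi+N$. The interval $[-L',s]$ has length less than one, and $x'$ increases on it. Therefore

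$$x'(s)\ge V,\qquad \xi\ge sx'(0)\ge sN,\qquad\text{and so}\qquad \xi\ge\frac{sV}{1+s}\ge sAV.$$

If $z\ge2$, then $V\ge x(2)+N\ge\int_1^2u$. If $z<2$, then $V\ge N=\int_L^zu$. In either case the interval of integration has length one and contains $1$, and $u$ is concave and nonnegative on it. Hence $V\ge U/2$, and (5) gives $M=\xi+\int_0^Bu\le\xi+2BV$.

On $[s,\ell]$, convexity gives $x(r)\ge\mu(r):=\xi+V(r-s)$. Clearly $\mu(s)\ge\lambda(s)$. Moreover,

$$(A+B)\big(\mu(1)-\lambda(1)\big)\ge B\xi+A(A-B)V\ge AV(sB+A-B)=A^2V(1-B)\ge0 .$$

Both functions are affine, so $\mu\ge\lambda$ on $[s,1]$. ∎

## 4. Stability and uniqueness of the periodic solutions

We study the variational equation with a source term,

$$y'(1+r)=-b(r)y(r)-\sigma(r),\qquad r\ge0,\tag{10}$$

with initial data in $C[0,1]$. For $\sigma=0$, the monodromy operator is $\mathcal My=y(T+\cdot)|_{[0,1]}$, and $\mathcal Mx'=x'$. Define the convex cones

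$$K=\{y\in C[0,1]:\ y/x'\text{ is nondecreasing on }[0,1)\},$$

$$K'=\{y\in C[z,z+1]:\ y/x'\text{ is nondecreasing on }[z,z+1)\}.$$

An element of either cone is called *nontrivial* if it is not a multiple of $x'$. For $y\in C^1$ put $\Omega_y=y'x'-yx''$. Such a function lies in the cone exactly when $\Omega_y\ge0$. Under reflection $y$ is replaced by $-y(z+\cdot)$, which preserves $y/x'$ and $\Omega_y$.

For a solution of (10) and $0<r<z$, set

$$\psi(r)=\frac{y(1+r)}{x'(1+r)}=-\frac{y(1+r)}{u(r)}.$$

Then $y|_{[z,z+1]}\in K'$ means that $\psi$ is nondecreasing on $[L,z)$. On $(1,z)$ we have $u'<0$ and $(u\psi)'=\sigma+u'\psi(r-1)$. Hence, for any constant $\gamma$,

$$\big(u(\psi-\gamma)\big)'=\sigma+|u'|\big(\gamma-\psi(r-1)\big),\tag{11}$$

$$u\psi'=\sigma+|u'|\big(\psi(r)-\psi(r-1)\big).\tag{12}$$

For piecewise continuous $\sigma$, derivatives are taken away from its jumps. These identities give a propagation rule.

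**(P)** Let $\sigma\ge0$ on $(0,z)$ and let $1\le r_0<z$. If $\psi$ is nondecreasing on $(r_0-1,r_0]$, then it is nondecreasing on $(r_0-1,z)$. If it is also nonconstant on $(r_0-1,r_0]$, then $\psi'>0$ on $(r_0,z)$.

Indeed, (11) with $\gamma=\psi(r_0)$ gives $\psi(r)\ge\gamma\ge\psi(r-1)$ for $r_0<r\le r_0+1$, $r<z$. The first inequality is strict in the nonconstant case. Apply (12), and repeat on the next unit interval.

**Lemma 4.** Let $\sigma=0$ and $y|_{[0,1]}\in K$. Then $y(1)\ge0$ and $y|_{[z,z+1]}\in K'$. If the initial function is nontrivial, then $y(z+1)<0$. If $y(1)>0$, then $\Omega_y>0$ on $[1,z+1]$.

*Proof.* Let $\varphi=y/x'$ on $[0,1)$. If $y(1)<0$, then $\varphi\to-\infty$ at $1$, which is impossible. For $0\le r\le z$,

$$\Omega_y(1+r)=b(r)\big(y(r)u(r)+y(1+r)x'(r)\big),\tag{13}$$

and this equals $u^2\psi'$ on $(0,z)$. For $0\le r<1$ we have $y(1+r)=y(1)-\int_0^r\varphi u'$, so

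$$\Omega_y(1+r)=u'(r)\Big[y(1)+\int_0^r\big(\varphi(r)-\varphi(v)\big)u'(v)\,dv\Big]\ge0.\tag{14}$$

By (P), $\psi$ is nondecreasing on $(0,z)$.

If $\varphi$ is nonconstant, then (14) is positive for $r$ near $1$, and so $\psi'>0$ on $(1,z)$. Choose $r_1\in(\max(1,L),z)$ and integrate (11) over $(r_1,z)$ with $\gamma=\psi(r_1)$. The integrand is positive, and the result is $-y(z+1)>0$.

If $y(1)>0$, the initial function is nontrivial and (14) is positive on all of $[0,1)$. At the remaining points $r=1$ and $r=z$, positivity is read off from (13). ∎

Applying Lemma 4 to the two half-waves in turn, we obtain

$$\mathcal MK\subset K,\qquad \Omega_{\mathcal My}>0\text{ on }[0,1]\ \text{ and }\ (\mathcal My)(1)>0\quad\text{for nontrivial }y\in K.\tag{15}$$

The next lemma is the main step. When $\ell>0$, the response to a source may leave the cone at first. We show that it is back in the cone at the end of the half-wave.

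**Lemma 5.** Let $\kappa$ be continuous and nondecreasing on $[0,M]$ with $\kappa(0)=0$. Let $y$ solve (10) for $0\le r\le z$ with $\sigma=\kappa(x)$ and $y=0$ on $[0,1]$. Then $y|_{[z,z+1]}\in K'$, and this element is nontrivial if $\kappa(M)>0$.

*Proof.* We have $\kappa(x(r))=\int_{(0,M)}\mathbf 1_{\{x(r)>\xi\}}\,d\kappa(\xi)$. By linearity it suffices to take $\sigma=\mathbf 1_{(s,t)}$, where $0<s<1<t<z$ and $x(s)=x(t)$, and to show that $\psi$ is nondecreasing and nonconstant on $[L,z)$.

On $(0,1]$ we have

$$\psi(r)=(r-s)_+/u(r).$$

If $L<1$, this is nondecreasing on $[L,1]$ by Lemma 3(iii). We next prove that $\psi'\ge0$ for $1<r<\min(2,z)$.

*Case $t\le2$.* Let $\gamma=\max_{(0,1]}\psi$ and $Z=u(\psi-\gamma)$. Lemma 3(iv) gives $U\gamma\le t-s$, so $Z(1)=1-s-U\gamma\ge-(t-1)$. By (11), $Z'\ge\sigma$. Therefore

$$Z(r)\ge-(t-r)_+ .$$

For $r>t$ this says $\psi(r)\ge\gamma\ge\psi(r-1)$, and (12) gives $\psi'\ge0$. For $r<t$, (12) and (7) give

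$$u\psi'\ge1+\frac{|u'|}{u}Z\ge1-\frac{(t-r)|x'(r)|}{x(r)}\ge0 .$$

The last inequality holds because $x$ is positive, decreasing and concave on $[1,t]$.

*Case $t>2$.* Now $\sigma=1$ on $(1,2)$. Write $r=1+v$. By (5) and Lemma 3(ii), $x(r)\ge\int_v^1u\ge U(1-v^3)/3$. Hence $b(r)\le3/(1-v^3)$ by (7). Using $|u'(r)|=b(r)u(v)$, the bound $(v-s)_+\le(1-s)v$, and Lemma 3(ii) again, we find

$$|u'(r)|\big(\psi(v)-\psi(1)\big)=b(r)\Big[(v-s)_+-(1-s)\frac{u(v)}U\Big]\le\frac{3(v-v^2)}{1-v^3}=\frac{3v}{1+v+v^2}\le1 .$$

So the right side of (11) is nonnegative for $\gamma=\psi(1)$. This gives $\psi(r)\ge\psi(1)$, and then (12) and the same estimate give $\psi'\ge0$.

In both cases $\psi(r)=(r-s)/u(r)$ for $1<r<\min(t,1+s)$, and this is strictly increasing. If $z\le2$, the proof is complete. If $z>2$, apply (P) with $r_0=2$. ∎

Now let $\kappa\not\equiv0$ be continuous and nondecreasing on $[-N,M]$ with $\kappa(0)=0$. Lemmas 4 and 5, used on both half-waves, show that every solution of (10) with $\sigma=\kappa(x)$ satisfies

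$$y(T+\cdot)|_{[0,1]}=\mathcal My+e,\qquad e\in K\text{ nontrivial}.\tag{16}$$

We use this for two choices of $\kappa$.

**Floquet multipliers.** Take $\kappa(\xi)=g(\xi)-\xi g'(\xi)$, the intercept of the tangent to $g$ at $\xi$. It is nondecreasing by (S). It vanishes on $[-N,M]$ only if $g$ is linear there. In that case $x$ solves the linearized equation, and its Fourier series shows that $x$ is a sinusoid and $\tau=\tau_0$. We exclude this case.

The function $y=x$ solves (10) with $\sigma=\kappa(x)$, so (16) gives $x=\mathcal Mx+e$. Write $y\preceq\tilde y$ if $\tilde y-y\in K$. By (15), $\varepsilon x\preceq\mathcal Me$ for some $\varepsilon\in(0,1)$. Hence

$$\mathcal M^2x=x-e-\mathcal Me\preceq(1-\varepsilon)x .$$

The operator $\mathcal M$ is bounded from $C[0,1]$ to $C^1[0,1]$, and $\Omega_x>0$ by Lemma 3(i). Thus $\pm\mathcal My\preceq C\|y\|x$ for all $y\in C[0,1]$, and consequently

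$$\pm\mathcal M^{2n+1}y\preceq C(1-\varepsilon)^n\|y\|\,x .$$

If $\pm v\preceq\gamma x$, then $|v(r)-v(0)x'(r)/x'(0)|\le\gamma x(r)$ on $[0,1]$. Therefore $\mathcal M$ has spectral radius less than one on the quotient $C[0,1]/\mathbb Rx'$. So the multiplier $1$ is algebraically simple, all other multipliers lie inside the unit circle, and the orbit is exponentially orbitally stable [17].

**Dependence on the delay.** In rescaled time $\tau$ is a factor of the nonlinearity. Apply the implicit function theorem to the return map on the section $\{\phi\in C[0,1]:\phi(0)=0\}$. The orbit continues to a $C^1$ family of SOPS for nearby $\tau$.

The derivative $y=\partial_\tau x$ solves (10) with $\sigma=g(x)/\tau$, and $y(T+\cdot)=y-\frac{dT}{d\tau}x'$. By (16) with $\kappa=g/\tau$,

$$y=\sum_{n\ge0}\mathcal M^ne\quad\text{modulo }\mathbb Rx'$$

for some nontrivial $e\in K$. Since $x'(1)=0$, evaluation at $1$ is well defined on the quotient. Lemma 4 and (15) give $dM/d\tau=y(1)>0$. By reflection $dN/d\tau>0$.

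**Number of orbits.** Let $\tau\ne\tau_0$, and let $\mathcal P$ be the connected set of strictly positive initial functions for (2). Every SOPS has a segment in $\mathcal P$, and we have shown that its basin is open.

If $\tau>\tau_0$, these disjoint basins cover $\mathcal P$ by (F2). Hence there is exactly one SOPS orbit.

If $\tau<\tau_0$, they cover $\mathcal P$ together with the basin of $0$, which is open and meets $\mathcal P$. Hence there is no SOPS.

At $\tau=\tau_0$, a SOPS on whose range $g$ is not linear would continue to smaller delays, which is impossible.

Finally, suppose that $g$ is not linear on any neighborhood of $0$. Then the small solutions of Theorem 1 have $\tau>\tau_0$. Since $M$ and $N$ increase with $\tau$, both tend to zero as $\tau\downarrow\tau_0$.

Together with (F2) and Lemma 2, this proves the main result.

**Theorem 2.** Let $f\in C^1(0,\infty)$ satisfy $f\ge0$, $f'<0$, $f(p^*)=c$ and (S). Then the following statements hold for system (1).

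(1) For every $\tau>\tau_0$ there is exactly one SOPS, up to time translation. For $\tau<\tau_0$ there is none.

(2) For every $\tau>\tau_0$ this orbit is hyperbolic and exponentially orbitally stable. It attracts every solution for which $p-p^*$ has no zero on some closed interval of length $\tau$.

(3) Its maximal price, minimal price and period are $C^1$ functions of $\tau\in(\tau_0,\infty)$. The period exceeds $3\tau$, and

$$\frac{d}{d\tau}p_{\max}>0,\qquad\frac{d}{d\tau}p_{\min}<0 .$$

(4) If $f$ is not an affine function of $\log p$ on any neighborhood of $p^*$, then there is no SOPS at $\tau=\tau_0$, and the orbit shrinks to $p^*$ as $\tau\downarrow\tau_0$. The Hopf bifurcation is then supercritical, however degenerate it is.

According to [18], the initial data described in statement (2) form an open dense set.

## 5. Examples

### 5.1 A demand not covered by the theorems of Nussbaum and Cao

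Let $h(\xi)=\xi g'(\xi)/g(\xi)$. Under Cao's condition the intercept $g-\xi g'=g(1-h)$ is nondecreasing, which is equivalent to (S). The converse implication fails.

To see this, note that (S) is preserved when demands whose sensitivities peak at the same price are added. Take two classes of users with total demand

$$f(p)=\frac1{1+p^{100}}+e^{-p},\qquad c=\frac12+\frac1e,\qquad p^*=1 .$$

Both terms of $p|f'(p)|=100p^{100}/(1+p^{100})^2+pe^{-p}$ increase for $p<1$ and decrease for $p>1$. So Theorem 2 applies, with $\tau_0=\pi/(2k(25+e^{-1}))$. Here $g$ is not odd. Also $h(0.1)\approx0.07$ while $h(0.5)\approx0.23$, so $h$ is not decreasing.

### 5.2 Decreasing secant slopes do not suffice

For odd $g\in C^2$ with $g'>0$, uniqueness already follows if $g(\xi)/\xi$ decreases strictly with $|\xi|$. Indeed, the angular speed of the associated planar system then decreases along rays (compare [19]), so its period map is strictly increasing and [10, Theorem A] applies. We show that this condition cannot replace (S) without oddness.

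*A piecewise linear equation.* Let $(X,\omega,\theta)$ be given by Lemma 1 for $q=\varepsilon|\xi|$, with $\varepsilon>0$ small. Since $|\cos s|$ has no first harmonic, the construction and (3) give

$$\omega=1+O(\varepsilon^2),\qquad\theta=\tfrac\pi2+O(\varepsilon^2),\qquad X=\cos s+\varepsilon X_1+o(\varepsilon)\ \text{ in }C^1 .$$

Here $X_1$ is the $\pi$-periodic solution of $X_1'(s+\frac\pi2)+X_1(s)=-|\cos s|$.

The operator $y\mapsto\omega y'(s+\theta)+(1+\varepsilon\operatorname{sgn}X)y$, from periodic $H^1$ to $L^2$, is Fredholm of index zero. It annihilates both $X$ and $X'$. Hence there is a periodic $w\ne0$ with

$$\omega w'(s-\theta)=(1+\varepsilon\operatorname{sgn}X(s))\,w(s),\qquad\int w(s)\,(X'+\theta X'')(s+\theta)\,ds=0,\tag{17}$$

where integrals in $s$ are over one period.

Let $w_0$ be the first harmonic of $w$. The bounds on $A_n$ give $\|w-w_0\|_{H^1}=O(\varepsilon\|w\|)$. By the second condition in (17), we can normalize $w$ so that $w_0\to w_*=\sin s+\frac\pi2\cos s$ as $\varepsilon\to0$. Then $w=w_0+\varepsilon w_1+o(\varepsilon)$ uniformly, where $w_1$ is the $\pi$-periodic solution of

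$$w_1(s)-w_1'(s-\tfrac\pi2)=-w_*(s)\operatorname{sgn}\cos s .$$

With $E=e^{\pi/2}$, substitution verifies that, for $0\le s\le\pi/2$,

$$X_1(s)+X_1(s+\tfrac\pi2)=-\sin s-\frac{Ee^{-s}}{E-1},\qquad X_1(s)-X_1(s+\tfrac\pi2)=\sin s-\frac{e^s}{E+1},$$

$$w_1(s)+w_1(s+\tfrac\pi2)=-w_*(s)+\frac{(1-\frac\pi2)e^s}{E-1},\qquad w_1(s)-w_1(s+\tfrac\pi2)=-w_*(s)+\frac{(1+\frac\pi2)Ee^{-s}}{E+1}.$$

The zeros of $X$ in a period are $\pm(\frac\pi2+\varepsilon X_1(\frac\pi2))+o(\varepsilon)$. Since $w_0(s+\pi)=-w_0(s)$, we obtain

$$W:=\sum_{X(s)=0}\frac{w(s)}{|X'(s)|}=2\varepsilon\big(w_1+X_1'-\tfrac\pi2X_1\big)(\tfrac\pi2)+o(\varepsilon)=2\varepsilon\Big(\frac1{\sinh(\pi/2)}-1\Big)+o(\varepsilon).$$

Also $J:=\int w(s)X''(s+\theta)\,ds\to\pi$ and $\int wX_+\,ds\to\pi^2/4$. Fix a small $\varepsilon$ for which

$$W<0,\qquad J>0,\qquad\int wX_+\,ds>0,\qquad\frac\theta\omega>\frac{\pi}{2(1+\varepsilon)} .$$

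*A perturbation.* Let $\beta(\xi)=1-\exp(-|\xi|^{-3})$ with $\beta(0)=1$, and let $\chi(\xi)=\xi_+\beta(\xi)$. For fixed $a>0$ and small $\eta>0$, apply Lemma 1 to $q=\varepsilon|\xi|+\eta\chi(a\xi)/a$. The resulting triple $(X+y,\tilde\omega,\tilde\theta)$ lies within $O(\eta)$ of $(X,\omega,\theta)$.

Multiply (3) by $w$, integrate, and subtract the same identity for $\eta=0$. We have

$$\big||X+y|-|X|-y\operatorname{sgn}X\big|\le2|y|\,\mathbf 1_{\{|X|\le|y|\}},$$

and the right side is $o(\eta)$ in $L^1$. After an integration by parts, the terms linear in $y$ cancel up to $o(\eta)$, by (17) and the continuity of translations of $w'$ in $L^2$. What remains is

$$J\big(\omega(\tilde\theta-\theta)-\theta(\tilde\omega-\omega)\big)+\frac\eta a\int w\,\chi(aX)\,ds=o(\eta).$$

The new delay is therefore

$$\frac{\tilde\theta}{\tilde\omega}=\frac\theta\omega+\eta I(a)+o(\eta),\qquad I(a)=-\frac1{J\omega^2a}\int w\,\chi(aX)\,ds .$$

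As $a\to0$, $I(a)$ tends to $-\int wX_+\,ds/(J\omega^2)<0$. The zeros of $X$ are simple and $\chi(\xi)=O(\xi^{-2})$ at infinity. Hence, as $a\to\infty$,

$$a^2I(a)\to-\frac W{J\omega^2}\int_0^\infty\chi>0 .$$

So there are $a_1<a_2<a_3$ with $I(a_2)>\max(I(a_1),I(a_3))$. Fix $\eta\in(0,\varepsilon)$ so small that the three delays satisfy the same strict inequality and all exceed $\pi/(2(1+\varepsilon))$.

*Smoothing.* For $\nu,R>0$ define

$$g(\xi)=R\tanh\frac{\xi\rho(\xi)}R,\qquad\rho(\xi)=\begin{cases}1+\varepsilon+\eta\beta(\xi),&\xi\ge0,\\ 1-\varepsilon+(2\varepsilon+\eta)\beta(\xi/\nu),&\xi<0.\end{cases}$$

The function $\rho$ is $C^\infty$ and decreases strictly with $|\xi|$ on each half-line. Moreover $|(\xi\rho)'-1|\le C\varepsilon$ with an absolute constant $C$. Hence $g$ is smooth and bounded, $g'>0$, and $g(\xi)/\xi$ decreases strictly with $|\xi|$ on each half-line.

As $\nu\to0$ and $R\to\infty$, $g$ tends to $\xi+\varepsilon|\xi|+\eta\chi(\xi)$ uniformly on $[-2a_3,2a_3]$. For small $\nu$ and large $R$, Lemma 1 applies to (4) for all $a\in[a_1,a_3]$. It gives SOPS whose delay $\tau(a)$ is continuous and satisfies

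$$\tau(a_2)>\max\big(\tau(a_1),\tau(a_3)\big)>\frac{\pi}{2(1+\varepsilon)}>\tau_0 .$$

Each delay strictly between $\max(\tau(a_1),\tau(a_3))$ and $\tau(a_2)$ is attained at two values of $a$. The corresponding orbits differ, because $a$ is the amplitude of the first harmonic. Taking $k=1$, $c=R$ and $f(p)=R-g(\log p)$, we obtain the following.

**Theorem 3.** There is a system (1), with a positive $C^\infty$ demand and $f'<0$, such that $g(\xi)/\xi$ decreases strictly with $|\xi|$ on each half-line, and at least two SOPS orbits coexist for every $\tau$ in a nonempty open subinterval of $(\tau_0,\infty)$.

## 6. Conclusions

If the price sensitivity of the demand rises up to the equilibrium price and falls beyond it, then the slow oscillations of the fair dual model for $\tau>\tau_0$ form a single branch. It has no folds, all its orbits are hyperbolic and stable, and their amplitude grows with the delay. The proof needs neither symmetry nor derivatives of $f$ beyond the first. Decreasing secant slopes alone do not give uniqueness. We make no claim about monotonicity of the period or about rapidly oscillating solutions.
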